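# From Local Averages to Optimal Prescriptions: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main theorem of Bertsimas and Kallus (2020): decisions that minimize a locally weighted empirical cost are asymptotically optimal and consistent. The proof covers all five of their weightings, namely nearest neighbors, kernels, recursive kernels, and two local linear rules. It needs no additional assumption on the costs, the feasible set, or the distribution of the covariates. The original argument combines three lemmas with five theorems imported from nonparametric statistics. We replace the lemmas by one compactness argument, and we prove the required strong laws from two variance calculations. The only outside tool beyond basic probability is the differentiation theorem for measures. The same argument gives the extensions to mixing data and removes the smoothness hypotheses for the local linear rules.

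## 1. Introduction

The decision problem of Bertsimas and Kallus (2020), henceforth BK, has three ingredients:

a) An uncertain quantity $Y\in\mathcal Y\subset\mathbb R^{d_y}$ and covariates $X\in\mathcal X\subset\mathbb R^d$, where $X$ has law $\mu$.

b) Past observations $(x^1,y^1),\dots,(x^N,y^N)$ of the pair $(X,Y)$.

c) A decision $z\in\mathcal Z\subset\mathbb R^{d_z}$, chosen once $X=x$ is known, with a cost $c(z;y)$ that is Borel in $y$.

If the conditional distribution were known, one would solve

$$v^*(x)=\min_{z\in\mathcal Z}\mathbb E[c(z;Y)\mid X=x],\tag{1}$$

whose solution set we denote by $\mathcal Z^*(x)$. A *predictive prescription* uses weights computed from the data instead:

$$\hat z_N(x)\in\arg\min_{z\in\mathcal Z}\sum_{i=1}^N w_{N,i}(x)\,c(z;y^i).\tag{2}$$

The main theorem of BK, stated method by method as their Theorems 5–9, says that (2) solves (1) in the limit. Its proof rests on their Lemmas 5–7, Theorems 3–5 of Walk (2010), and Theorems 2 and 11 of Hansen (2008). We use none of these. Our simplifications are the following:

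a) One bounded function of $y$ keeps the minimizers in a compact set. This removes the weak convergence of estimated conditional distributions and treats bounded and unbounded feasible sets together.

b) The set of nearest neighbors is squeezed between two sets that observations enter independently. One second-moment lemma then handles nearest neighbors, under either tie-breaking rule, as well as recursive kernels.

c) For kernels, the large responses are collected into a single finite random measure. Differentiating that measure shows that they are negligible, whatever the dependence in the data.

d) Local linear weights equal kernel weights times $1+o(1)$, so they need no regression theory of their own.

### 1.1. An Illustrative Example

A problem with two actions shows what any complete proof must contain. Let $\mathcal Z=\{0,1\}$, $c(0;y)=f(y)$, and $c(1;y)=q$, where $f(Y)$ is integrable. The prescription compares a local average of $f$ with $q$. Its consistency for every rational $q$ therefore implies that

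$$\sum_{i=1}^N w_{N,i}(x)f(y^i)\longrightarrow\mathbb E[f(Y)\mid X=x]\quad\text{almost surely, for $\mu$-almost every }x.\tag{3}$$

Thus the nearest-neighbor theorem contains a strong law for arbitrary $\mu$ under a first moment alone. Citing (3) would hide most of the difficulty, so we prove it.

### 1.2. Relevant Literature

Distribution-free consistency of local averages, and the use of cones to establish it, go back to Stone (1977). The cone bound that we use for nearest neighbors is due to Devroye and Györfi (1985) (cf. Györfi et al. (2026), who use neighborhoods of fixed mass to study mean squared error). Devroye (1981) and Greblicki et al. (1984) obtained pointwise results by differentiating measures, with almost sure convergence for bounded responses. Our Lemma 2 is a version of their bias argument. Unbounded responses were studied further by Kozek et al. (1998).

The closest work is that of Walk, who proved (3) for recursive kernels (Walk 2001), for nearest neighbors (Walk 2008), and for kernels under a logarithmic moment condition and mixing (Walk 2010). These strong laws are his, as is the general plan of combining truncation with covering bounds. As we recall it, his nearest-neighbor argument controls a dependent sum by an inequality of Efron–Stein type, a step that item b) avoids. We did not have his proofs at hand for a line-by-line comparison.

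Passing from geometric subsequences to the full sequence by monotonicity is the method of Etemadi (1981), applied to regression by Walk (2010) and Hansmann et al. (2017). Bounding a criterion near infinity by its lower envelope is the device of Wald (1949). Our ranks are the distributional transform (cf. Rüschendorf (2009)), and the doubling argument in Section 6 goes back to Ibragimov (1975). Our contribution is the short route through these ideas described in a)–d).

## 2. From Data to Local Weights

We recall the weights of BK. Norms are Euclidean, and $B(x,r)$ and $B^\circ(x,r)$ denote closed and open balls. If a formula is undefined or (2) has no solution, the decision may be chosen arbitrarily. The proofs show that this eventually ceases to happen.

### 2.1. $k$NN

Each of the $k_N$ observations nearest to $x$ receives weight $1/k_N$, and the others receive weight zero. Ties are resolved in favor of the lower index or at random. In the random rule, each observation carries an independent uniform label on $[0,1]$, drawn once, and the lower label wins.

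### 2.2. Kernel Methods

The kernel $K(v)$ vanishes for $\|v\|>1$. On the unit ball it equals $1$ (naïve), $1-\|v\|^2$ (Epanechnikov), or $(1-\|v\|^3)^3$ (tri-cubic). Before normalization to sum one, the *kernel* weights are $K((x^i-x)/h_N)$ and the *recursive kernel* weights are $K((x^i-x)/h_i)$.

### 2.3. Local Linear Methods

Put $v_i=(x^i-x)/h_N$ and

$$b_N=\frac1{Nh_N^d}\sum_{i=1}^N K(v_i)v_i,\qquad \Sigma_N=\frac1{Nh_N^d}\sum_{i=1}^N K(v_i)v_iv_i^T.$$

Before normalization, the *local linear* and *nonnegative local linear* weights are, respectively,

$$K(v_i)\,(1-b_N^T\Sigma_N^{-1}v_i)\qquad\text{and}\qquad K(v_i)\max\{1-b_N^T\Sigma_N^{-1}v_i,\,0\}.\tag{4}$$

These are formulas (15) and (16) of BK in rescaled coordinates.

## 3. Asymptotic Optimality

We write *almost always* for "with probability one, for $\mu$-almost every $x$." For the jointly measurable statements about averages below, Fubini's theorem lets us take these two quantifiers in either order.

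DEFINITION 1. The prescription is *asymptotically optimal* if $\mathbb E[c(\hat z_N(x);Y)\mid X=x]\to v^*(x)$ almost always. It is *consistent* if $\operatorname{dist}(\hat z_N(x),\mathcal Z^*(x))\to0$ almost always.

Conditional expectations are integrals against a fixed regular conditional distribution of $Y$, with the decision held fixed. The following are Assumptions 3–5 of BK.

ASSUMPTION 1 (**Existence**). *Each $c(z;Y)$ is integrable, and $\mathcal Z^*(x)\ne\varnothing$ for almost every $x$.*

ASSUMPTION 2 (**Continuity**). *For each $z\in\mathcal Z$, we have $\sup_y|c(z';y)-c(z;y)|\to0$ as $z'\to z$ in $\mathcal Z$.*

ASSUMPTION 3 (**Regularity**). *The set $\mathcal Z$ is nonempty and closed. If it is unbounded, then $\liminf_{\|z\|\to\infty}\inf_y c(z;y)>-\infty$, and each $x\in\mathcal X$ has a set $D_x$ with $\mathbb P(Y\in D_x\mid X=x)>0$ on which $c(z;\cdot)\to\infty$ uniformly as $\|z\|\to\infty$.*

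In Theorems 1–4, Assumptions 1–3 hold, the observations are iid, and $C>0$ is arbitrary. The proofs are in Section 5.

THEOREM 1 (**$k$NN**). *Let $k_N=\min\{\lceil CN^\delta\rceil,N-1\}$ with $0<\delta<1$. Under either tie-breaking rule, the $k$NN prescription is asymptotically optimal and consistent.*

THEOREM 2 (**Kernel Methods**). *Let $h_N=CN^{-\delta}$ with $0<\delta<1/d$, and suppose $\mathbb E[|c(z;Y)|\log^+|c(z;Y)|]<\infty$ for each $z$. For each of the three kernels, the kernel prescription is asymptotically optimal and consistent.*

THEOREM 3 (**Recursive Kernel Methods**). *Let $K$ be the naïve kernel and $h_i=Ci^{-\delta}$ with $0<\delta\le1/d$. The recursive kernel prescription is asymptotically optimal and consistent.*

THEOREM 4 (**Local Linear Methods**). *Suppose the hypotheses of Theorem 2 hold and $\mu$ has a density. Both prescriptions defined by (4) are asymptotically optimal and consistent.*

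Theorems 1 and 2 are Theorems 5 and 6 of BK. Theorem 3 contains their Theorem 7, which requires $\delta<1/(2d)$. Theorem 4 contains their Theorems 8 and 9, which also impose bounds and smoothness on the costs and the density. Section 6 treats dependent data.

It matters in Theorem 1 that random labels are drawn only once. In the example of Section 1.1, let $X$ be constant, $f(y)=y$, and $\mathbb P(Y>t)=t^{-s}$ for $t\ge1$, where $1<s<1/\delta$. Then $\max_{i\le N}y^i/k_N\to\infty$ almost surely. Fresh draws at each $N$ would select this maximum with probability $k_N/N$, hence infinitely often, and (3) would fail.

## 4. Concluding Remarks

The optimization part of the theorem needs only countably many scalar strong laws. Those laws follow from differentiation, second moments, and monotonicity. Independence between observations enters through just two variance bounds, which is why the extension to mixing data is brief. We have not considered the separate results of BK on censoring and on decisions that affect the uncertainty.

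# Supplement

## 5. Proofs of the Asymptotic Results

### 5.1. From Averages to Decisions

LEMMA 1. *Let Assumptions 1–3 hold. Suppose that, almost always, the weights are eventually nonnegative with sum one. Suppose also that (3) holds for each $f=c(z;\cdot)$ and each bounded Borel $f$. Then, almost always, (2) eventually has a solution, and every choice of solutions is asymptotically optimal and consistent.*

*Proof.* Let $\mathcal Z_0$ be a countable dense subset of $\mathcal Z$. For positive integers $R$ define

$$g_R(y)=\min\Big\{R,\ \inf_{z\in\mathcal Z_0,\ \|z\|>R}c(z;y)\Big\},\qquad \inf\varnothing=\infty.$$

By Assumption 3, these Borel functions are bounded for large $R$. They increase with $R$ and tend to $\infty$ on $D_x$, or everywhere if $\mathcal Z$ is bounded. By continuity, $c(z;y)\ge g_R(y)$ for all $z\in\mathcal Z$ with $\|z\|>R$.

Almost always, the weights are eventually probability weights and the limit (3) holds, with a finite value, simultaneously for all bounded $g_R$ and all $c(z;\cdot)$ with $z\in\mathcal Z_0$. Fix such a sample path and point $x$. Write $Q$ and $Q_N$ for the objectives of (1) and (2). Along any subsequence,

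$$z_N\to z\text{ in }\mathcal Z\quad\Longrightarrow\quad Q_N(z_N)\to Q(z)\ \text{ and }\ Q(z_N)\to Q(z).\tag{5}$$

Indeed, given $\epsilon>0$, choose $z'\in\mathcal Z_0$ with $\sup_y|c(z';y)-c(z;y)|\le\epsilon$. Then $|Q(z')-Q(z)|\le\epsilon$. Eventually also $|Q_N(z_N)-Q_N(z')|\le2\epsilon$ and $|Q(z_N)-Q(z)|\le\epsilon$. Since $Q_N(z')\to Q(z')$, (5) follows.

Fix $z_0\in\mathcal Z_0$. Monotone convergence gives a large $R$ with $\mathbb E[g_R(Y)\mid X=x]>Q(z_0)$. Hence, eventually,

$$\inf_{z\in\mathcal Z,\ \|z\|>R}Q_N(z)\ \ge\ \sum_i w_{N,i}(x)g_R(y^i)\ >\ Q_N(z_0).$$

The continuous function $Q_N$ therefore has minimizers, all lying in the compact set $\mathcal Z\cap B(0,R)$.

Every subsequence of minimizers $\hat z_N$ thus has a further subsequence converging to some $\bar z\in\mathcal Z$. Along it, (5) gives

$$Q(\bar z)=\lim Q_N(\hat z_N)\le\lim Q_N(z)=Q(z)\qquad\text{for all }z\in\mathcal Z.$$

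So $\bar z\in\mathcal Z^*(x)$, and along this subsequence $Q(\hat z_N)\to v^*(x)$ and $\operatorname{dist}(\hat z_N,\mathcal Z^*(x))\to0$. The first subsequence was arbitrary, so both limits hold along the full sequence. $\square$

### 5.2. Preliminary Results on Averages

It remains to prove (3). Splitting $f$ into positive and negative parts, we may assume $f\ge0$, with $f(Y)$ integrable. Write

$$\xi=f(Y),\qquad \xi_i=f(y^i),\qquad m(x)=\mathbb E[\xi\mid X=x],\qquad s\wedge t=\min\{s,t\}.$$

We use the Lebesgue–Besicovitch differentiation theorem (Evans and Gariepy 1992, Sections 1.6–1.7):

> Let $\nu$ be a locally finite Borel measure on $\mathbb R^d$. For $\mu$-almost every $x$, all balls $B(x,r)$ with $r>0$ have positive $\mu$-mass, and $D\nu(x)=\lim_{r\downarrow0}\nu(B(x,r))/\mu(B(x,r))$ exists and is finite. The function $D\nu$ is the density of the $\mu$-absolutely continuous part of $\nu$. Moreover, if $g$ is Lebesgue integrable, then Lebesgue-almost every $x$ is a Lebesgue point: $\int_{\|v\|\le1}|g(x+rv)-g(x)|\,dv\to0$ as $r\downarrow0$.

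In particular, $\int D\nu\,d\mu\le\nu(\mathbb R^d)$. Taking $\nu$ to be Lebesgue measure shows that

$$\liminf_{r\downarrow0}r^{-d}\mu(B(x,r))>0\qquad\text{for $\mu$-almost every }x.\tag{6}$$

Say that functions $\varphi_j:\mathbb R^d\to[0,\infty)$ *concentrate at $x$* if each $\varphi_j(u)$ is a nonincreasing function of $\|u-x\|$, $\varphi_j(u)\to0$ for $u\ne x$, and $\int\varphi_j\,d\mu\to1$.

LEMMA 2. *If $\nu$ is finite, $D\nu(x)$ exists and is finite, and $\varphi_j$ concentrate at $x$, then $\int\varphi_j\,d\nu\to D\nu(x)$. Consequently, for $\mu$-almost every $x$,*

$$\mathbb E[\varphi_j(X)(\xi\wedge t_j)]\to m(x)\tag{7}$$

*whenever $\varphi_j$ concentrate at $x$ and $t_j\to\infty$. The value $t_j=\infty$ is allowed.*

*Proof.* Choose $r>0$ so that $|\nu(B)-D\nu(x)\mu(B)|\le\epsilon\mu(B)$ for closed balls $B$ about $x$ with radius in $(0,r]$. By monotone limits, this also holds for the corresponding open balls and for $\{x\}$. Let $e_j\to0$ be the value of $\varphi_j$ at distance $r$ from $x$. For $s>e_j$, the set $\{\varphi_j>s\}$ is one of these balls or is empty. Integration over $s>0$ gives

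$$\Big|\int\varphi_j\,d\nu-D\nu(x)\int\varphi_j\,d\mu\Big|\le\epsilon\int\varphi_j\,d\mu+e_j\big(\nu(\mathbb R^d)+D\nu(x)\big),$$

which proves the first claim.

Apply it to $\nu(A)=\mathbb E[(\xi\wedge M)\mathbb I[X\in A]]$ for $M=1,2,\dots,\infty$. Outside one null set of $x$, all limit points in (7) lie between $\mathbb E[\xi\wedge M\mid X=x]$ and $m(x)$ for every finite $M$. Let $M\to\infty$. $\square$

The first variance calculation serves Theorems 1 and 3. Its second condition limits the mass of the queries $x$ that use any one location $u$.

LEMMA 3. *Let $t_j>0$ satisfy $\liminf t_{j+1}/t_j>1$. Let $W_j(x)$ be sets of indices such that $\mathbb I[i\in W_j(x)]$ is a Borel function of $x$, $x^i$, and the label of observation $i$, if any. Put*

$$\varphi_j(x,u)=\frac1{t_j}\sum_i\mathbb P\big(i\in W_j(x)\mid x^i=u\big).$$

*Suppose that*

1. *the functions $\varphi_j(x,\cdot)$ concentrate at $x$ for $\mu$-almost every $x$, and*
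2. *$\sup_{j,u}\int\varphi_j(x,u)\,\mu(dx)<\infty$.*

*Then $t_j^{-1}\sum_{i\in W_j(x)}\xi_i\to m(x)$ almost always.*

*Proof.* Let $T_j=t_j^{-1}\sum_{i\in W_j(x)}(\xi_i\wedge t_j)$, and let $L_j$ count the $i\in W_j(x)$ with $\xi_i>t_j$. Different indices contribute independently, so both $\operatorname{Var}T_j$ and $\mathbb EL_j$ are at most

$$\mathbb E\big[\varphi_j(x,X)\,(\xi\wedge t_j)^2/t_j\big].\tag{8}$$

The geometric growth of $t_j$ gives

$$\sum_j\frac{(\xi\wedge t_j)^2}{t_j}=\sum_{t_j\le\xi}t_j+\xi^2\sum_{t_j>\xi}\frac1{t_j}\le\text{const}\cdot\xi.$$

By condition 2, the sum of (8) over $j$ therefore has a finite integral in $x$. Hence $\sum_j\big(L_j+(T_j-\mathbb ET_j)^2\big)<\infty$ almost always. So the truncation eventually has no effect, and $T_j-\mathbb ET_j\to0$. Finally, $\mathbb ET_j\to m(x)$ by (7). $\square$

To check condition 2, cover $\mathbb R^d\setminus\{0\}$ by $J<\infty$ Borel cones of nonzero vectors, in each of which any two vectors make an angle less than $\pi/3$. This is possible by compactness of the sphere. By the law of cosines,

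$$\|v-v'\|<\max\{\|v\|,\|v'\|\}\qquad\text{for $v,v'$ in the same cone.}\tag{9}$$

The second variance calculation serves Theorems 2 and 4.

LEMMA 4. *Let $a,\beta\ge0$ with $2a+\beta<1$. Let $G_1\ge G_2\ge\dots\ge0$ be bounded Borel functions on $\mathbb R^d$ whose means $p_k=\mathbb EG_k(X)>0$ satisfy*

$$\sup G_k=O(k^\beta p_k),\qquad|\log p_k|=O(\log k).$$

*Let $\eta_i\in[0,i^a]$ be a Borel function of $y^i$, and put*

$$A(n,k)=\frac1{np_k}\sum_{i\le n}G_k(x^i)\eta_i.$$

*If $\mathbb EA(n,k)\to L<\infty$ as $n,k\to\infty$, then $A(N,N)\to L$ almost surely.*

*Proof.* By independence,

$$\operatorname{Var}A(n,k)\le n^{2a-1}\sup G_k/p_k=O(n^{2a-1}k^\beta).\tag{10}$$

Fix a rational $\theta>1$. Cut the positive integers into successive maximal blocks $[l_j,r_j]$ on which both $\lfloor\log_\theta N\rfloor$ and $\lfloor\log_\theta p_N\rfloor$ are constant. Both sequences are monotone and $O(\log N)$, so only $O(\log N)$ blocks meet $[1,N]$. Hence $l_j$ grows at least exponentially in $j$.

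Since $r_j<\theta l_j$, (10) shows that $A(l_j,r_j)$ and $A(r_j,l_j)$ have summable variances. Both therefore tend to $L$ almost surely. For $N\in[l_j,r_j]$, monotonicity gives

$$\theta^{-2}A(l_j,r_j)\le A(N,N)\le\theta^2A(r_j,l_j).$$

Let $\theta\downarrow1$. $\square$

### 5.3. Proofs of Theorems 1–4

*Proof of Theorem 1.* For $i\le n$, let $\ell$ be the label of observation $i$ under the random rule, and let $\ell=i/n$ under the index rule. Define the rank

$$R_{n,i}=(1-\ell)\,\mu\big(B^\circ(x,\|x^i-x\|)\big)+\ell\,\mu\big(B(x,\|x^i-x\|)\big).$$

For $0<p<1$, put $W(n,p)=\{i\le n:R_{n,i}\le p\}$. This set grows with both $n$ and $p$. Ranks are nondecreasing along the neighbor order, so $W(n,p)$ consists of the $|W(n,p)|$ nearest neighbors of $x$ among the first $n$ observations. Moreover,

$$np-1\le\mathbb E|W(n,p)|\le np.\tag{11}$$

To see this, take the largest $r\ge0$ with $\mu(B^\circ(x,r))\le p$, and choose $s\in[0,1]$ with $(1-s)\mu(B^\circ(x,r))+s\mu(B(x,r))=p$. Points closer than $r$ are admitted and points farther than $r$ are not. If the sphere of radius $r$ has positive mass, its points are admitted exactly when $\ell\le s$. The expected number of indices with $\ell\le s$ is $ns$ or $\lfloor ns\rfloor$, which gives (11).

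We check the two conditions of Lemma 3 for $W(n,p)$ with $t=np$, along any sequence with $p\to0$ and $np\to\infty$. The function $\varphi(x,u)$ is nonincreasing in $\|u-x\|$, is at most $1/p$, and vanishes unless

$$\mu\big(B^\circ(x,\|u-x\|)\big)\le p.\tag{12}$$

Together with (11), this gives condition 1 at every $x$ in the support of $\mu$.

For condition 2, fix $u$ and a cone $\Gamma$, and let $E$ be the set of $x\in u+\Gamma$ satisfying (12). For each $x\in E$, (9) places the set $E\cap B(u,\|x-u\|)$ inside the ball in (12), so this set has mass at most $p$. These nested sets exhaust $E$, whence $\mu(E)\le p$. Thus each cone contributes at most $1$ to $\int\varphi(x,u)\mu(dx)$. The point $x=u$ contributes $\mu(\{u\})\varphi(u,u)\le\int\varphi(u,v)\mu(dv)\le1$, by (11). Condition 2 holds with bound $J+1$.

Now fix rationals $\lambda>0$ and $\theta>1$, and put $p_N=\lambda N^{\delta-1}$ and $n_j=\lceil\theta^j\rceil$. For large $j$ and $n_j\le N\le n_{j+1}$,

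$$W(n_j,p_{n_{j+1}})\subset W(N,p_N)\subset W(n_{j+1},p_{n_j}).$$

Lemma 3 applies to both outer sequences, since each has $t_{j+1}/t_j\to\theta^\delta$. Their normalizers enclose $Np_N$ and have a ratio tending to $\theta^{2-\delta}$. Letting $\theta\downarrow1$, we obtain, almost always,

$$N^{-\delta}\sum_{i\in W(N,p_N)}\xi_i\to\lambda m(x),\qquad N^{-\delta}|W(N,p_N)|\to\lambda,$$

where the second limit is the case $f=1$.

Since $k_N\sim CN^\delta$, the set of $k_N$ nearest neighbors eventually contains $W(N,p_N)$ if $\lambda<C$ and is eventually contained in it if $\lambda>C$. Letting $\lambda\to C$ from both sides proves (3). Apply Lemma 1. $\square$

*Proof of Theorem 2.* For Lemma 1 it suffices to prove (3) when $\mathbb E[\xi\log^+\xi]<\infty$. Put $\beta=\delta d$ and choose $a>0$ with $2a+\beta<1$. Let $G_k(u)=K((u-x)/h_k)$ and $p_k=\mathbb EG_k(X)$. Each kernel is at least $1/2$ on $B(0,1/2)$. By (6), for almost every $x$ there is $c_x>0$ with

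$$c_xk^{-\beta}\le p_k\le1.$$

So the $G_k$ meet the conditions of Lemma 4, $Np_N\to\infty$, and the functions $G_k/p_k$ concentrate at $x$.

Split $\xi_i=\eta_i+\zeta_i$, where $\eta_i=\xi_i\wedge i^a$. By (7), the numbers $\mathbb E[G_k(X)(\xi\wedge i^a)]/p_k$ are bounded and tend to $m(x)$ as $i,k\to\infty$. Their averages over $i\le n$ therefore tend to $m(x)$ as $n,k\to\infty$. Lemma 4 gives

$$\frac1{Np_N}\sum_{i\le N}G_N(x^i)\eta_i\to m(x)\qquad\text{almost always.}\tag{13}$$

For the remainders,

$$\mathbb E\sum_i\frac{\zeta_i}i\le\mathbb E\Big[\xi\sum_{i<\xi^{1/a}}\frac1i\Big]\le\mathbb E\big[\xi(1+a^{-1}\log^+\xi)\big]<\infty.$$

Fix a sample path with $\sum_i\zeta_i/i<\infty$. Let $\nu_M$ be the finite measure that places mass $\zeta_i/i$ at $x^i$ for each $i>M$. The first $M$ terms below vanish in the limit, and $1/N\le1/i$ for the others. Thus Lemma 2 gives, for almost every $x$,

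$$H(x):=\limsup_N\frac1{Np_N}\sum_{i\le N}G_N(x^i)\zeta_i\le\lim_N\int\frac{G_N}{p_N}\,d\nu_M=D\nu_M(x).$$

Hence $\int H\,d\mu\le\sum_{i>M}\zeta_i/i$ for every $M$, and $H=0$ almost everywhere.

So (13) holds with $\xi_i$ in place of $\eta_i$. Dividing by the case $f=1$ proves (3). Apply Lemma 1. $\square$

*Proof of Theorem 3.* Put $s_n(x)=\sum_{i\le n}\mu(B(x,h_i))$. By (6) and $\delta d\le1$, for almost every $x$ this sequence increases strictly to $\infty$, in steps of at most one. Define

$$W_t(x)=\{i:\|x^i-x\|\le h_i,\ s_i(x)\le t\}.$$

Its expected size lies in $[t-1,t]$, and the corresponding function in Lemma 3 is

$$\varphi(x,u)=t^{-1}\big|\{i:\|u-x\|\le h_i,\ s_i(x)\le t\}\big|.$$

Since $h_i\to0$, condition 1 holds as $t\to\infty$.

For condition 2, fix $u$ and a cone $\Gamma$, and put

$$E_i=\{x\in u+(\Gamma\cup\{0\}):\|x-u\|\le h_i,\ s_i(x)\le t\}.$$

If $x\in E_n$, then (9) and $h_n\le h_i$ give $E_i\subset B(x,h_i)$ for all $i\le n$. Thus $\sum_{i\le n}\mu(E_i)\le s_n(x)\le t$ whenever $E_n$ is nonempty. It follows that $\sum_i\mu(E_i)\le t$, and condition 2 holds with bound $J$.

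Apply Lemma 3 with $t_j=\theta^j$ for each rational $\theta>1$. Since $W_t(x)$ grows with $t$, letting $\theta\downarrow1$ shows that, almost always, $t^{-1}\sum_{i\in W_t(x)}\xi_i\to m(x)$ as $t\to\infty$. At $t=s_N(x)$, the set $W_t(x)$ is exactly $\{i\le N:\|x^i-x\|\le h_i\}$. Dividing by the case $f=1$ proves (3). Apply Lemma 1. $\square$

*Proof of Theorem 4.* Let $g$ be the density of $\mu$. Then $\mu$-almost every $x$ is a Lebesgue point of $g$ with $g(x)>0$. Fix such an $x$. Let $q\not\equiv0$ be the positive or negative part of a monomial of degree $s\in\{1,2\}$. The functions

$$G_k(u)=K((u-x)/h_k)\,q(u-x)$$

decrease with $k$ and satisfy

$$\sup G_k\le h_k^s,\qquad\mathbb EG_k(X)\sim h_k^{d+s}\,g(x)\int K(v)q(v)\,dv.$$

Lemma 4 with $\eta_i=1$, $a=0$, and $\beta=\delta d$ yields

$$\frac1{Nh_N^d}\sum_{i\le N}K(v_i)q(v_i)\to g(x)\int K(v)q(v)\,dv\qquad\text{almost surely.}$$

Subtracting negative parts from positive parts gives $b_N\to g(x)\int K(v)v\,dv=0$. Likewise, $\Sigma_N$ tends to the positive definite matrix $g(x)\int K(v)vv^Tdv$. Thus $b_N^T\Sigma_N^{-1}\to0$.

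Only indices with $\|v_i\|\le1$ carry weight. The two weightings in (4) therefore eventually coincide and are nonnegative. After normalization they equal the kernel weights times $1+o(1)$, uniformly in $i$. For $f\ge0$, they inherit (3) from the proof of Theorem 2. Apply Lemma 1. $\square$

## 6. Extension to Mixing Processes

DEFINITION 2. For a stationary sequence $(x^i,y^i)$, let $\mathcal A^t$ and $\mathcal A_{t+k}$ be the sigma-algebras generated by the observations up to time $t$ and from time $t+k$ onward. The coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $t$, $A\in\mathcal A^t$, and $A'\in\mathcal A_{t+k}$. The coefficient $\rho(k)$ is the corresponding supremum of absolute correlations between square-integrable variables.

THEOREM 5 (**Mixing Processes**). *Let the observations be stationary rather than iid. Theorem 3 remains true if*

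a) *$\sum_k\rho(k)<\infty$.*

*Theorems 2 and 4 remain true under either of the following conditions:*

b) *$\rho(k)=O(k^{-\gamma})$ for some $\gamma>0$;*

c) *$\alpha(k)=O(k^{-\gamma})$ for some $\gamma>1$, and $\delta d<\gamma/(\gamma+1)$.*

This contains all the dependent cases of Theorems 16–19 of BK, whose $k$NN theorem is for iid data only. In particular, their upper bounds on $\delta d$ under $\alpha$-mixing are $2(\gamma-1)/(2\gamma+3)$ and, for $\gamma>d+3$, $(\gamma-d-3)/(\gamma-d+3)$. Both are less than $\gamma/(\gamma+1)$.

*Proof.* Independence between observations was used only for the variance bounds (8) and (10), so it suffices to replace these. Below, each $V_i$ is a square-integrable Borel function of $(x^i,y^i)$, and the function may depend on $i$.

a) Summing $|\operatorname{Cov}(V_i,V_j)|\le\rho(|i-j|)(\operatorname{Var}V_i+\operatorname{Var}V_j)/2$ over $i\ne j$ gives

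$$\operatorname{Var}\sum_iV_i\le\Big(1+2\sum_k\rho(k)\Big)\sum_i\operatorname{Var}V_i.$$

So the bound (8) changes only by a constant factor.

b) Let $\sigma_n\le n$ be the supremum of the standard deviations of sums of at most $n$ consecutive $V_i$, each of variance at most one. Split a sum of $2n$ terms into halves, and set aside the first $l=\lceil n^{1/3}\rceil$ terms of the second half. This gives $\sigma_{2n}\le\sqrt{2+2\rho(l)}\,\sigma_n+l$, and hence

$$\frac{\sigma_{2n}}{\sqrt{2n}}\le\big(1+O(n^{-\gamma/3})\big)\frac{\sigma_n}{\sqrt n}+O(n^{-1/6}).$$

Both errors are summable over powers of two. As $\sigma_n$ is nondecreasing, $\sigma_n^2=O(n)$. Thus $\operatorname{Var}\sum_{i\le n}V_i=O(n\max_{i\le n}\operatorname{Var}V_i)$, and (10) changes only by a constant factor.

c) Put $V_i=G_k(x^i)\eta_i/(n^a\sup G_k)$ for $i\le n$, and let $\tau=p_k/\sup G_k\le1$. Then $0\le V_i\le1$ and $\mathbb EV_i\le\tau$, so every covariance is at most $\tau$. Writing $V_i=\int_0^1\mathbb I[V_i>s]\,ds$ also gives $\operatorname{Cov}(V_i,V_j)\le\alpha(|i-j|)$ for $i\ne j$. Use the first bound for lags up to $\tau^{-1/\gamma}$ and the second beyond. The result is $\operatorname{Var}\sum_{i\le n}V_i=O(n\tau^{1-1/\gamma})$. Since $A(n,k)=n^{a-1}\tau^{-1}\sum_{i\le n}V_i$ and $\tau^{-1}=O(k^\beta)$,

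$$\operatorname{Var}A(n,k)=O\big(n^{2a-1}k^{\beta(1+1/\gamma)}\big).$$

The proof of Lemma 4 now applies whenever $2a+\beta(1+1/\gamma)<1$. Because $\beta=\delta d<\gamma/(\gamma+1)$, this holds for $a=0$ and for all sufficiently small $a>0$, which is what the proofs of Theorems 4 and 2 require. $\square$
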